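# NEGATIVE MOMENTS IN THE ALMOST SURE CENTRAL LIMIT THEOREM AND THE CLOSEST APPROACH OF THE RECURSIVE QUANTILE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Robbins–Monro estimator of a quantile of level $\delta$, with steps $\gamma_0n^{-\alpha}$, $1/2<\alpha\le1$. The distribution function is regular with positive slope at the quantile, and $\gamma_0$ satisfies the usual lower bound when $\alpha=1$. We show that the absolute moments in the almost sure central limit theorem have finite limits exactly for the orders $p>-1$. Below $-1$, their growth exponent depends on whether $\delta$ is rational. The reason is that, up to logarithmic factors, the smallest errors achieved infinitely often have order $n^{-1-\alpha/2}$ for irrational levels, but $n^{-1-\alpha/4}$ for rational levels such as the median. For rational levels we obtain an exact series test. The proofs use a local limit theorem valid on every polynomial scale, although the responses take only two values.

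## 1. Introduction

Let $(Y_n)$ be a sample from a distribution function $F$, and let $z^*$ be the quantile of level $\delta\in\,]0,1[$. The procedure of Robbins and Monro [14] approximates $z^*$ by

$$Z_{n+1}=Z_n-\gamma_n\big(\mathbb 1_{\{Y_{n+1}\le Z_n\}}-\delta\big),\qquad \gamma_n=\gamma_0n^{-\alpha}.\tag{1.1}$$

Write $U_n=(Z_n-z^*)/\sqrt{\gamma_n}$ and $s_n=\gamma_1+\dots+\gamma_n$. Throughout, we assume the conditions $(H1)$ and $(H2)$ of Section 2, which include $1/2<\alpha\le1$. It is classical (see Duflo [6]) that

$$U_n\Longrightarrow G=\mathcal N(0,\Sigma^2).\tag{1.2}$$

The corresponding almost sure central limit theorem (ASCLT) is due to Pelletier [13]. Cénac [2, Theorem 2.2, Corollary 2.5 and Section 3.2] added the convergence of all moments of positive integer order. She deduced that, for each almost everywhere continuous $f$ whose modulus is bounded by a polynomial,

$$\lim_{n\to\infty}\frac1{s_n}\sum_{k=1}^n\gamma_kf(U_k)=\int f\,\mathrm dG\quad\text{a.s.}\tag{1.3}$$

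The law $G$ also has absolute moments of every order $p\in\,]-1,0[$. Does (1.3) hold for them, and what happens for $p\le-1$? Negative moments are sensitive to the iterates that fall exceptionally close to $z^*$. We are therefore also asking how close the algorithm comes to its target.

Earlier refinements of (1.2) and (1.3) mostly concern large errors. They include laws of the iterated logarithm (Pelletier [12]), moment and tail bounds for (1.1) (Costa and Gadat [5], Chen, Keilbar and Wu [3]) and, for independent sums, rapidly growing test functions (Ibragimov and Lifshits [9]).

Small values were studied by Chung and Erdős [4] for centered sums $S_n$ of independent, identically distributed variables. Under absolute continuity, moment and monotonicity conditions, $|S_n|/\sqrt n\le r_n$ occurs infinitely often exactly when $\sum r_n=\infty$. They also saw that Diophantine properties matter for two-valued summands. For Robbins–Monro procedures, the local limit theorems of Konakov, Mammen and Huang [11] require innovations with smooth densities. They do not cover (1.1), where $Z_n$ takes finitely many values. Wei, Li, Chen and Wu [17] use the fact that, for a *constant* step and a rational level, (1.1) lives on a lattice. To our knowledge, neither the negative moments nor the closest approach have been determined for (1.1).

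We prove that (1.3) extends to all orders $p>-1$. We also prove that decreasing steps erase the lattice from the law of $U_n$, on every polynomial scale. Nevertheless the arithmetic of $\delta$ remains visible on almost every trajectory:

$$\limsup_{n\to\infty}\frac{-\log|Z_n-z^*|}{\log n}=\begin{cases}1+\alpha/4&\text{if }\delta\text{ is rational},\\[2pt] 1+\alpha/2&\text{if }\delta\text{ is irrational}.\end{cases}\tag{1.4}$$

For rational levels, the Chung–Erdős series has to be replaced by one involving $r_n^{2/3}$. The same dichotomy governs the moments of order $p<-1$.

Section 2 states the results, Section 3 applies them to examples, and Section 4 contains the proofs.

## 2. Assumptions and main results

The initial value $Z_1$ is an arbitrary real number. All the results are stated under the following assumptions.

$(H1)$ There is $\lambda>0$ such that, near $z^*$,
$$F(z)=\delta+\lambda(z-z^*)+\mathcal O\big(|z-z^*|^2\big).$$

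$(H2)$ One has $\gamma_n=\gamma_0n^{-\alpha}$ with $\gamma_0>0$ and $\alpha\in\,]1/2,1]$. If $\alpha=1$, then $2\lambda\gamma_0>1$.

With $\xi=\lim(n\gamma_n)^{-1}$ and $\sigma^2=\delta(1-\delta)$, the variance in (1.2) is $\Sigma^2=\sigma^2/(2\lambda-\xi)$.

**Comments on the assumptions.** Assumption $(H1)$ holds when $F$ has a positive Lipschitz density near $z^*$. The noise in (1.1) is bounded, and Lemma 4.1 below shows that $Z_n\to z^*$ almost surely. Hence the known results (1.2) and (1.3) apply. They are the only facts about stochastic approximation that we use without proof.

For real $p$, define

$$M_n(p)=\frac1{s_n}\sum_{k=1}^n\gamma_k|U_k|^p\,\mathbb 1_{\{U_k\ne0\}},\qquad \kappa=\begin{cases}1-\alpha/4&\text{if }\delta\text{ is rational},\\ 1&\text{if }\delta\text{ is irrational}.\end{cases}$$

**Theorem 2.1 (Moments).** *Assume $(H1)$ and $(H2)$. Almost surely, $U_k=0$ for only finitely many $k$.*

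*(a) If $p>-1$, then $M_n(p)\to\int|x|^p\,\mathrm dG(x)$ a.s. More generally, (1.3) holds for every real function $f$ which, on $\mathbb R\setminus\{0\}$, is continuous and satisfies $|f(x)|\le C(|x|^{-\theta}+|x|^C)$ for some $C>0$ and $\theta\in\,]0,1[$.*

*(b) If $p\le-1$, then $M_n(p)\to\infty$ a.s., and*
$$\limsup_{n\to\infty}\frac{\log M_n(p)}{\log n}=\kappa\,(|p|-1)\quad a.s.$$

The exponent $\kappa$ comes from the next theorem, which is our main result. For irrational $\delta$, let $(q_i)$ be the denominators of its continued fraction convergents. Let $\mathcal D_\delta$ be the set of integers in $\bigcup_i[q_i^3,q_i^4]$.

**Theorem 2.2 (Closest approach).** *Assume $(H1)$ and $(H2)$. Let $(r_n)$ be positive and nonincreasing, and let $E(x)$ be the event that $|U_n-x|\le r_n$ for infinitely many $n$.*

*(a) If $\delta$ is rational, then $\mathbb P(E(0))$ equals $0$ or $1$ according as*
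$$\sum_{n\ge1}\frac1n\big(n^{1-\alpha/4}r_n\big)^{2/3}\tag{2.1}$$
*converges or diverges.*

*(b) If $\delta$ is rational and $x\neq0$, then $\mathbb P(E(x))$ equals $0$ or $1$ according as $\sum r_n$ converges or diverges.*

*(c) If $\delta$ is irrational, then $\mathbb P(E(0))=0$ when $\sum r_n<\infty$, and $\mathbb P(E(0))=1$ when $\sum_{n\in\mathcal D_\delta}r_n=\infty$.*

Thus, for a rational level, the origin is the only target with exceptional behaviour.

Part (c) is an exact test whenever $q_{i+1}\le q_i^{4/3}$ for all large $i$, since $\mathcal D_\delta$ then contains all large integers. This covers almost every $\delta$ and, by Roth's theorem, every algebraic irrational. For the other irrationals we do not claim an exact test. However, the sum of $1/(n\log n)$ over $[q^3,q^4]$ tends to $\log(4/3)$. Taking for $r_n$ arbitrary constant multiples of $n^{-\kappa}(\log n)^{-a}$ therefore gives the following result for *all* levels. It contains (1.4).

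**Corollary 2.3.** *Assume $(H1)$ and $(H2)$, and let $a\ge0$. Almost surely,*

$$\liminf_{n\to\infty}\,n^{1+\alpha/4}(\log n)^a|Z_n-z^*|=\begin{cases}0,&a\le3/2,\\ \infty,&a>3/2,\end{cases}\qquad\text{if }\delta\text{ is rational},$$

$$\liminf_{n\to\infty}\,n^{1+\alpha/2}(\log n)^a|Z_n-z^*|=\begin{cases}0,&a\le1,\\ \infty,&a>1,\end{cases}\qquad\text{if }\delta\text{ is irrational}.$$

The probabilities of the individual events $\{|U_n|\le r_n\}$ show no such distinction.

**Theorem 2.4 (Local limit theorem).** *Assume $(H1)$ and $(H2)$, and fix $A>0$. Uniformly over bounded intervals $I$ of length $|I|\ge n^{-A}$,*
$$\mathbb P(U_n\in I)=G(I)+o(|I|).$$

**Remark 2.5.** The following heuristic explains (2.1). Measure distances in units of the current step. After a visit near $z^*$ at time $n$, the algorithm resembles a random walk with increments $\delta$ and $\delta-1$. If $\delta$ is rational, this walk returns exactly to its starting point about $\sqrt m$ times in $m$ steps. The decrease of the steps displaces these returns by about $1/n$ times the area under the walk, that is, by $m^{3/2}/n$. (Areas at return times were studied by Sinai [15].) Visits to a window of width $w=r_n/\sqrt{\gamma_n}$ therefore come in clusters of size $(nw)^{1/3}$. Between times $n$ and $2n$ one expects about $nr_n$ visits, but only $nr_n/(nw)^{1/3}\asymp(n^{1-\alpha/4}r_n)^{2/3}$ clusters.

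## 3. Examples of applications

We return to the three examples of [2].

### 3.1. Translation parameter

Suppose that $Y_n$ has density $f(\cdot-\theta)$, where $f$ is even, positive and continuously differentiable. Then (1.1) with $\delta=1/2$ estimates $\theta$. Take $\gamma_n=\gamma_0/n$ with $2f(0)\gamma_0>1$. Almost surely, the inequality
$$|Z_n-\theta|\le n^{-5/4}(\log n)^{-a}$$
has infinitely many solutions if $a=3/2$, and finitely many if $a>3/2$. Yet, by Theorem 2.4, the expected number of solutions up to time $n$ is $n^{1/4+o(1)}$ in both cases.

Theorem 2.1(a) also gives the limit of the weighted geometric mean of the errors:
$$\frac1{s_n}\sum_{k\le n,\ U_k\neq0}\gamma_k\log|U_k|\longrightarrow\int\log|x|\,\mathrm dG(x)\quad\text{a.s.}$$

### 3.2. Recursive estimation of quantiles

Let $Y_n$ be uniform on $[0,1]$ and $\gamma_n=1/n$. The exponent (1.4) equals $5/4$ at level $7/10$ and $3/2$ at level $1/\sqrt2$. The upper growth exponent of $M_n(-2)$ is $3/4$ in the first case and $1$ in the second.

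### 3.3. Recursive estimation of the mean

Our results do not extend to the whole class of algorithms in [2]. With $\gamma_n=1/n$, the recursion $Z_{n+1}=Z_n+\gamma_n(Y_{n+1}-Z_n)$ computes a sample mean. For symmetric $\pm1$ observations, recurrence of the simple random walk gives $Z_n=0$ infinitely often. Both the first assertion of Theorem 2.1 and the conclusion of Theorem 2.4 then fail.

## 4. Proofs

We prove Theorems 2.4, 2.2 and 2.1, in that order. Take $z^*=0$, let $(\mathcal F_i)$ be the natural filtration, and put
$$B_{i+1}=\mathbb 1_{\{Y_{i+1}\le Z_i\}},\qquad\varepsilon_{i+1}=F(Z_i)-B_{i+1}.$$
The $\varepsilon_i$ are martingale differences bounded by $1$. Since $F$ is bounded, $(H1)$ gives $|F(z)-\delta|\le C|z|$ and $|F(z)-\delta-\lambda z|\le Cz^2$ for all real $z$. We write $e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$.

The integer $n$ is a large parameter, and
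$$\gamma=\gamma_n,\qquad L=\log n,\qquad\tau=\frac{2\alpha-1}{20},\qquad\ell=\lfloor n^{\alpha-\tau}\rfloor.$$
We shall often use the relations
$$n\gamma\ge\gamma_0,\quad n\gamma^2\asymp n^{-20\tau},\quad\sqrt\gamma\le Cn^{-10\tau},\quad\ell\gamma\asymp n^{-\tau},\quad\ell/\sqrt n\to\infty.\tag{4.1}$$
A quantity is *negligible* if it is $\mathcal O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Let $\mathbb P_{j,u}$ be the law of the Markov chain started at time $j$ from $U_j=u$. Whenever this notation is used, $|u|\le KL$ for an arbitrary fixed $K$, and all times under consideration lie in $[n,8n]$. Estimates are uniform in these parameters. Positive constants $c,C$ may depend on the algorithm and on fixed quantities such as $K$, $A$ and $x$.

### 4.1. A priori bounds

Put $\rho_i=\gamma_i/\gamma_{i+1}$, $g_i=\gamma_i/\sqrt{\gamma_{i+1}}$ and $1-\mu_i=\sqrt{\rho_i}\,(1-\lambda\gamma_i)$. Then $\mu_i\sim(\lambda-\xi/2)\gamma_i$, and
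$$U_{i+1}=\sqrt{\rho_i}\,U_i+g_i(\delta-B_{i+1})=(1-\mu_i)U_i+g_i\varepsilon_{i+1}+\mathcal O(g_iZ_i^2).\tag{4.2}$$
Define
$$\Pi_{j,k}=\prod_{i=j}^{k-1}(1-\mu_i),\qquad V_{j,k}=\sigma^2\sum_{i=j}^{k-1}g_i^2\,\Pi_{i+1,k}^2.$$
Since $\sigma^2g_i^2\sim\Sigma^2(1-(1-\mu_i)^2)$, telescoping gives
$$V_{j,k}\sim\Sigma^2(1-\Pi_{j,k}^2)\qquad(j\to\infty,\text{ uniformly in }k>j).\tag{4.3}$$
In particular, $V_{j,k}\asymp\min(1,(k-j)\gamma)$ for $n\le j<k\le8n$.

**Lemma 4.1.** *(a) W.o.p., $|U_n|\le L$.*

*(b) Under $\mathbb P_{j,u}$, w.o.p., $|U_k|\le|u|+L$ for all $j\le k\le8n$.*

*(c) Under $\mathbb P_{j,u}$, w.o.p., $|U_{j+m}-u|\le CL\sqrt{m\gamma}$ for all $m\le\ell$.*

*Proof.* Choose $\eta>0$ such that, for large $i$, the last term of (4.2) is at most $\mu_i|U_i|/2$ in modulus whenever $|Z_i|\le\eta$. For a large starting time $j$, let $X_k=\sum_{i=j}^{k-1}g_i\Pi_{i+1,k}\varepsilon_{i+1}$. By (4.3) and Azuma's inequality, $\max_{j\le k\le8n}|X_k|\le L/3$ w.o.p. When $|Z_i|\le\eta$,
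$$|U_{i+1}-X_{i+1}|\le(1-\mu_i/2)|U_i-X_i|+\mu_i|X_i|/2.$$
Hence, w.o.p., for every $k\le8n$ such that $|Z_j|,\dots,|Z_{k-1}|\le\eta$,
$$|U_k|\le|U_j|\prod_{i=j}^{k-1}(1-\mu_i/2)+2L/3.\tag{4.4}$$
Assertion (b) follows by induction on $k$.

By (4.2) and (b), w.o.p.,
$$U_{j+m}-u=\sum_{i=j}^{j+m-1}g_i\varepsilon_{i+1}+\mathcal O(Lm\gamma).$$
Azuma's inequality and $m\gamma\le1$ give (c).

For (a), we first show that
$$\sup_{k\ge n}|Z_k|\le\eta\quad\text{w.o.p.}\tag{4.5}$$
Let $n_0=\lceil n^\theta\rceil$ with $\theta>0$ small. By the maximal form of Azuma's inequality, w.o.p. all the sums $\sum_{l=i}^{k}\gamma_l\varepsilon_{l+1}$ with $n_0\le i\le k$ are at most $\eta/4$ in modulus. On this event, suppose that $Z_k>\eta$ for some $k\ge n$. Let $i\ge n_0$ be minimal such that $Z_i,\dots,Z_k>\eta/2$. With $c_\eta=F(\eta/2)-\delta>0$,
$$Z_k\le Z_i-c_\eta(s_{k-1}-s_{i-1})+\eta/4.$$
If $i>n_0$, then $Z_i\le\eta/2+\gamma_{n_0}$, which contradicts $Z_k>\eta$. If $i=n_0$, then $Z_i\le|Z_1|+s_{n_0}$. Since $\limsup s_{n_0}/s_n\le\theta$, the right-hand side is negative for small $\theta$ and large $n$, again a contradiction. The case $Z_k<-\eta$ is symmetric, so (4.5) holds.

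Now apply (4.5) at time $j=\lceil n^{\theta'}\rceil$, with $0<\theta'\le1/2$, and use (4.4) with $k=n$. We have $|U_j|\le Cn^{\theta'/2}$, while the product is at most $n^{-c}$, with $c$ independent of $\theta'$. A small enough $\theta'$ gives (a). ∎

### 4.2. Short time intervals

Let $\widetilde{\mathbb P}_{j,u}$ be the law of the recursion when $B_{j+1},B_{j+2},\dots$ are replaced by independent Bernoulli variables of mean $\delta$.

**Lemma 4.2.** *Uniformly over $m\le\ell$ and events $E$ depending on $B_{j+1},\dots,B_{j+m}$,*
$$\mathbb P_{j,u}(E)=(1+o(1))\,\widetilde{\mathbb P}_{j,u}(E)+\text{a negligible term}.$$

*Proof.* Under both laws, w.o.p., $|Z_i|\le CL\sqrt\gamma$ for $j\le i\le j+m$. This follows from Lemma 4.1 for the first law and from Azuma's inequality for the second. On this event the likelihood ratio is $\prod_{i=j}^{j+m-1}(1+\zeta_i)$, where
$$\zeta_i=\sigma^{-2}(F(Z_i)-\delta)(B_{i+1}-\delta)\,\mathbb 1_{\{|Z_i|\le CL\sqrt\gamma\}}.$$
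We have $\zeta_i=\mathcal O(L\sqrt\gamma)$, and its conditional mean is $\mathcal O(L^2\gamma)$ under both laws. Thus $\sum\zeta_i^2=\mathcal O(L^2\ell\gamma)$. By Azuma's inequality, $\sum\zeta_i=\mathcal O(L^2\sqrt{\ell\gamma})$ w.o.p. under both laws. The ratio is therefore $1+o(1)$ outside a set negligible for both. ∎

For $m\le\ell$, let
$$S=\sum_{i=0}^{m-1}\frac{\gamma_{j+i}}{\gamma_j}(\delta-B_{j+i+1}),\qquad\chi(t)=\widetilde{\mathbb E}_{j,u}[e(tS)].$$
Bounding $\chi$ through distances to the integers is a standard device; see Halász [8], and [1] for signed harmonic sums. We estimate these distances by finite differences.

**Lemma 4.3.** *There is $c_0>0$ such that, for $2\le m\le\ell$ and $|t|\le c_0n$,*
$$|\chi(t)|\le\exp\Big(-cm\big[\|t\|^2+\min\{1,(tm/n)^2\}\big]\Big).\tag{4.6}$$
*If $m=\ell$, this holds for $|t|\le n^A$, for any fixed $A$.*

*Proof.* Let $t\ne0$, $x_i=t\gamma_{j+i}/\gamma_j$ and $D=\sum_{i=0}^{m-1}\|x_i\|^2$. Then
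$$|\chi(t)|^2=\prod_i(1-4\sigma^2\sin^2\pi x_i)\le e^{-cD}.$$
Let $d,h\ge1$ be integers with $dh\le m/2$. By the mean value theorem, the differences of order $d$ and step $h$ satisfy
$$c_d|t|(h/n)^d\le|\Delta_h^dx_i|\le C_d|t|(h/n)^d\qquad(0\le i<m-dh).$$
If the upper bound is at most $1/2$, then
$$|\Delta_h^dx_i|=\|\Delta_h^dx_i\|\le\sum_{l=0}^d\binom dl\|x_{i+lh}\|,$$
and Minkowski's inequality yields
$$2^d\sqrt D\ge c_d\sqrt{m/2}\;|t|(h/n)^d.\tag{4.7}$$

Put $c_0=1/(2C_1)$. For $|t|\le c_0n$, take $d=1$ and $h=\lfloor\min(m/2,c_0n/|t|)\rfloor$. This gives
$$D\ge cm\min\{1,(tm/n)^2\}.\tag{4.8}$$
For $m=\ell$ and $c_0n<|t|\le n^A$, let $d$ be the least positive integer with $2C_d|t|\le n^d$. Then $2\le d\le A+2$. Take $h=\lfloor n(2C_d|t|)^{-1/d}\rfloor$. Minimality of $d$ gives $1\le h\le Cn^{1/d}=o(\ell)$. So (4.7) applies and gives $D\ge cm$, and (4.8) holds again.

It remains to check that $m\|t\|^2\le CD$. If $|t|m\ge n$, this is immediate from (4.8). Otherwise it follows from (4.8) and $\|t\|\le\|x_i\|+C|t|m/n$. ∎

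**Lemma 4.4.** *Let $1\le m\le\ell$ and $r=w\sqrt\gamma$ with $1/n\le w\le1$. Uniformly in $x$,*
$$\mathbb P_{j,u}(|U_{j+m}-x|\le r)\le C\frac w{\sqrt m}+C\min\Big\{\frac1{\sqrt m},\frac{nw}{m^2}\Big\}.$$

*Proof.* We may assume $m\ge2$ and, by Lemma 4.2, work under $\widetilde{\mathbb P}_{j,u}$. The event confines $S$ to an interval of length $\mathcal O(w)$. Esseen's concentration inequality [7] bounds its probability by $Cw\int_{|t|\le c_0/w}|\chi(t)|\,\mathrm dt$. Split the integral according to the integer $\nu$ nearest to $t$. By (4.6), we obtain at most
$$Ce^{-cm}+\frac{Cw}{\sqrt m}\sum_{\nu\in\mathbb Z}e^{-c\nu^2m^3/n^2}\le C\frac w{\sqrt m}+C\frac{nw}{m^2}.$$
Esseen's inequality with $w=1$, together with $|\chi(t)|\le e^{-cm\|t\|^2}$, also gives the bound $C/\sqrt m$. ∎

### 4.3. Long time intervals and proof of Theorem 2.4

For $m=\ell$, Lemma 4.3 leaves only short arcs around integer frequencies. On these arcs we use the dynamics over a longer period. Put
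$$\omega=\frac L{\sqrt\ell},\qquad J=\frac{2Ln}{\ell^{3/2}},\qquad m_\nu=\Big\lceil L^2\Big(\frac{n^2\gamma^2}{\nu^2}+\frac1\gamma\Big)\Big\rceil\quad(\nu\neq0).$$
By (4.1),
$$\omega\asymp Ln^{\tau/2}\sqrt\gamma,\qquad J\asymp Ln^{1+3\tau/2}\gamma^{3/2},\qquad\sum_{1\le\nu\le J}m_\nu\le n^{1-8\tau}.\tag{4.9}$$
Let $W_i=Z_i/\gamma_i$ and $\varphi_i(t)=\mathbb E_{j,u}[e(tW_i)]$. Note that
$$W_{i+1}=\rho_i(W_i+\delta-B_{i+1}).\tag{4.10}$$

**Lemma 4.5.** *Let $k\ge j$.*

*(a) If $|t|\le\omega$ and $y=t/\sqrt{\gamma_k}$, then*
$$\big|\varphi_k(t)-e(y\Pi_{j,k}u)\exp(-2\pi^2V_{j,k}y^2)\big|\le n^{-8\tau}.$$

*(b) If $\nu$ is an integer, $1\le|\nu|\le J$, $|t-\nu|\le\omega$ and $k-j\ge m_\nu$, then $|\varphi_k(t)|\le n^{-16\tau}/|\nu|$.*

*Proof.* Take $\nu=0$ in case (a). Starting from $t_k=t$, define backwards
$$a_i=\rho_it_{i+1}-\nu,\qquad t_i=\nu+(1-\lambda\gamma_i)a_i.$$
We shall see in both cases that $|a_i|\le1$. Since $\nu B_{i+1}$ is an integer, (4.10) gives
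$$t_{i+1}W_{i+1}\equiv t_iW_i+\nu\delta+a_i\varepsilon_{i+1}+\mathcal O(|a_i|Z_i^2)\pmod1.$$
Moreover,
$$\mathbb E[e(a_i\varepsilon_{i+1})\mid\mathcal F_i]=e^{-2\pi^2\sigma^2a_i^2}+\mathcal O(a_i^2|Z_i|+|a_i|^3),$$
and $a_i^2|Z_i|\le|a_i|Z_i^2+|a_i|^3$. Lemma 4.1(b) and the deterministic bound $|Z_i|\le Cn$ give $\mathbb E_{j,u}Z_i^2\le CL^2\gamma$. Therefore
$$\varphi_{i+1}(t_{i+1})=e(\nu\delta)\,e^{-2\pi^2\sigma^2a_i^2}\varphi_i(t_i)+\mathcal O(L^2\gamma|a_i|+|a_i|^3).$$
Let $H_i=\sum_{l=i}^{k-1}a_l^2$. Comparison with an integral shows that $\sum_ia_i^2e^{-cH_{i+1}}\le C$. Iterating $m\le k-j$ times and applying the Cauchy–Schwarz inequality, we obtain
$$\Big|\varphi_k(t)-e(m\nu\delta)\,e^{-2\pi^2\sigma^2H_{k-m}}\varphi_{k-m}(t_{k-m})\Big|\le C\big(L^2\gamma\sqrt m+\max_i|a_i|\big).\tag{4.11}$$

*Case (a).* Here $t_i=y\sqrt{\gamma_i}\,\Pi_{i,k}$ and $a_i=yg_i\Pi_{i+1,k}=\mathcal O(\omega)$. Take $m=k-j$. Then $\sigma^2H_j=V_{j,k}y^2$ and $\varphi_j(t_j)=e(y\Pi_{j,k}u)$. By (4.1) and (4.9), the error in (4.11) is at most $n^{-8\tau}$.

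*Case (b).* If $\alpha=1$, then $J<1$ and there is nothing to prove. If $\alpha<1$, then
$$a_{i-1}=(1-\beta_i)a_i+\nu(\rho_{i-1}-1),\tag{4.12}$$
where $\beta_i=1-\rho_{i-1}(1-\lambda\gamma_i)\asymp\gamma$ and $\rho_{i-1}-1\asymp1/n$. Hence
$$\max_i|a_i|\le C\Big(\omega+\frac J{n\gamma}\Big)\le CLn^{3\tau/2}\sqrt\gamma=o(1).$$
Take $m=m_\nu$ and $H=H_{k-m}$. The first and the last third of $[k-m,k-1]$ each contain an index with $|a_i|\le2\sqrt{H/m}$. Sum (4.12) between these two indices. Since $m\gamma\ge1$,
$$c|\nu|m/n\le4\sqrt{H/m}+C\gamma\sqrt{mH}\le C\gamma\sqrt{mH}.$$
Thus $H\ge cm\nu^2/(n\gamma)^2\ge cL^2$, and the main term of (4.11) is negligible. Using $1\le J/|\nu|$, the error is at most
$$CL^3\Big(\frac{n\gamma^2}{|\nu|}+n^{3\tau/2}\sqrt\gamma\Big)\le CL^4n^{3\tau}\,\frac{n\gamma^2}{|\nu|}\le\frac{CL^4n^{-17\tau}}{|\nu|}.\qquad∎$$

For $m\ge\ell$, put
$$\Lambda_m=n^{-\tau}+n^\tau\,\#\{1\le\nu\le J:\ m_\nu>m-\ell\}.$$
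By (4.9), $\Lambda_m=n^{-\tau}$ for $m\ge n$, and $\sum_{m=\ell}^{8n}\Lambda_m=o(n)$.

**Proposition 4.6.** *Fix $A>0$. For $k\ge j+\ell$ and bounded intervals with $|I|\ge n^{-A}$,*
$$\mathbb P_{j,u}(U_k\in I)=(1+o(1))\,G^u_{j,k}(I)+\mathcal O(\Lambda_{k-j}|I|).$$
*Here $G_{j,k}^u=\mathcal N(\Pi'u,V')$, where $\Pi'\sim\Pi_{j,k}$ and $V'\sim V_{j,k}$ do not depend on $u$.*

*Proof.* Let $k'=k-\ell$ and
$$\Pi'=\sqrt{\gamma_{k'}/\gamma_k}\;\Pi_{j,k'},\qquad V'=\frac1{\gamma_k}\Big(\gamma_{k'}V_{j,k'}+\sigma^2\sum_{i=k'}^{k-1}\gamma_i^2\Big).$$
The stated equivalences follow from $\ell\gamma\to0$.

By the Markov property at $k'$ and Lemmas 4.1(b) and 4.2, we may replace the last $\ell$ responses by independent Bernoulli variables. Let $Q$ be the resulting law of $U_k$. At $y=t\sqrt{\gamma_k}/\gamma_{k'}$, its Fourier transform is
$$\widehat Q(y)=\int e(yz)\,\mathrm dQ(z)=\varphi_{k'}(t)\chi(t),$$
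where $\chi$ corresponds to the $\ell$ steps following $k'$. Put $T=n^{A+2}$. We claim that
$$\int_{-T}^T\big|\widehat Q(y)-\widehat G^u_{j,k}(y)\big|\,\mathrm dy\le C\Lambda_{k-j}.\tag{4.13}$$

The Gaussian transform is bounded by $e^{-c\ell t^2}$, which is negligible for $|t|>\omega$. By Lemma 4.3, $\chi(t)$ is negligible in the range of integration unless $|t-\nu|\le\omega$ for an integer $|\nu|\le J$. Each of these arcs has length at most $n^\tau$ in the variable $y$.

On the arc $\nu=0$,
$$\chi(t)=\exp\Big(-2\pi^2\sigma^2t^2\sum_{i=k'}^{k-1}\gamma_i^2/\gamma_{k'}^2\Big)+\mathcal O(\ell\omega^3),$$
and $\ell\omega^3=L^2\omega\le n^{-8\tau}$. By Lemma 4.5(a), this arc contributes $\mathcal O(n^{-7\tau})$. By Lemma 4.5(b), the other arcs with $m_\nu\le k'-j$ contribute $\mathcal O(Ln^{-15\tau})$ in total. On the remaining arcs we use $|\widehat Q|\le1$. This proves (4.13).

Selberg's construction (see Vaaler [16]) gives continuous integrable functions $f_-\le\mathbb 1_I\le f_+$ whose Fourier transforms are supported in $[-T,T]$, and such that $\int|f_\pm-\mathbb 1_I|=1/T$. Their transforms are bounded by $|I|+1/T$. The density of $G_{j,k}^u$ is at most $Cn^{\tau/2}$. Fourier inversion and (4.13) now give
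$$|Q(I)-G_{j,k}^u(I)|\le C\Lambda_{k-j}\big(|I|+1/T\big)+Cn^{\tau/2}/T\le C\Lambda_{k-j}|I|.\qquad∎$$

We record two consequences, for $|I|\ge n^{-A}$. The density of $G^u_{j,j+m}$ is at most $C(1+(m\gamma)^{-1/2})$, and $\sum_{m\le8n}(m\gamma)^{-1/2}\le Cn$. Hence
$$\sum_{k=j+\ell}^{8n}\mathbb P_{j,u}(U_k\in I)\le Cn|I|.\tag{4.14}$$
Also, when $u$ and $I$ stay in a fixed compact set,
$$\mathbb P_{n,u}(U_k\in I)\asymp|I|\qquad(2n\le k\le8n).\tag{4.15}$$

*Proof of Theorem 2.4.* Given a large time $k$, take $n=\lfloor k/2\rfloor$. Lemma 4.1(a) and Proposition 4.6 give, uniformly for $|I|\ge k^{-A}$,
$$\mathbb P(U_k\in I)=\mathbb E\big[G_{n,k}^{U_n}(I)\big]+o(|I|).$$
The products $\Pi_{n,k}$ converge to some $\Pi\in[0,1[$. By (4.3), $V'\to\Sigma^2(1-\Pi^2)>0$. The mixture on the right has Fourier transform $\mathbb E[e(y\Pi'U_n)]\exp(-2\pi^2V'y^2)$. By (1.2) and dominated convergence, this tends to $\widehat G$ in $L^1$. So the density of the mixture converges uniformly to that of $G$. ∎

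### 4.4. Visits to a small interval

Fix $x$. For $r\ge\sqrt\gamma/n$, let $w=r/\sqrt\gamma$ and
$$N=\#\{2n\le k<4n:\ |U_k-x|\le r\}.$$
We consider three situations, and define a number $h\le1$ in each.

- **(A)** $\delta$ is rational, $x=0$ and $r\le n^{\alpha/4-1}$. Put $h=(n^{1-\alpha/4}r)^{2/3}$, so that $h\asymp nr/(nw)^{1/3}$.
- **(B)** $\delta$ is rational, $x\ne0$ and $r\le1/n$. Put $h=nr$.
- **(C)** $\delta$ is irrational, $x=0$, $r\le1/n$, and $q^3/8\le n\le q^4$ for some $q=q_i$. Put $h=nr$.

In all three, $1/n\le w\le1$ for large $n$. When $\delta$ is rational, $b$ denotes its denominator.

**Proposition 4.7.** *In each situation, for fixed $K$ and large $n$,*
$$\inf_{|u|\le K}\mathbb P_{n,u}(N\ge nr/L)\ge ch.\tag{4.16}$$
*In situation* (A), *one also has*
$$\mathbb P(N\ge1)\le Ch.\tag{4.17}$$

*Proof of (4.16).* Define
$$R=\sup\Big\{\sum_{m=1}^\ell\mathbb P_{j,v}(|U_{j+m}-x|\le r):\ 2n\le j<4n,\ |v-x|\le r\Big\}.$$
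By (4.15), $\mathbb E_{n,u}N\asymp nr$. By the Markov property and (4.14),
$$\mathbb E_{n,u}N^2\le(1+2R+Cnr)\,\mathbb E_{n,u}N.$$
Since $nr/L\le\frac12\mathbb E_{n,u}N$ for large $n$, the Paley–Zygmund inequality gives
$$\mathbb P_{n,u}(N\ge nr/L)\ge\frac{c\,nr}{1+R+nr}.\tag{4.18}$$
We bound $R$ with Lemma 4.4. The first term of that lemma contributes at most $Cw\sqrt\ell\le Cr/\gamma\le Cnr$.

**Case A.** Splitting the sum at $m=(nw)^{2/3}$ gives $R\le C(nw)^{1/3}+Cnr$. Here $1+nr\le C(nw)^{1/3}$, so (4.16) follows.

In the other two cases it suffices to prove $R\le C$. We use the following consequence of (4.10):
$$W_{j+m}-W_j-\sum_{i=j}^{j+m-1}(1-\rho_i^{-1})W_{i+1}\equiv m\delta\pmod1.\tag{4.19}$$
We may work on the event of Lemma 4.1(c), whose complement contributes a negligible amount to $R$. Call $m\in[1,\ell]$ a *return* if $|U_{j+m}-x|\le r$.

**Case B.** Uniformly for $j\le i\le j+\ell$, we have $U_i=x+o(1)$ and $1-\rho_i^{-1}\sim\alpha/j$. At a return, the left-hand side of (4.19) equals
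$$x\big(\gamma_{j+m}^{-1/2}-\gamma_j^{-1/2}\big)-(1+o(1))\frac{\alpha xm}{j\sqrt{\gamma_j}}+\mathcal O(w)=-(1+o(1))\frac{\alpha xm}{2j\sqrt{\gamma_j}}+\mathcal O\Big(\frac1{n\sqrt\gamma}\Big).$$
This number must belong to $b^{-1}\mathbb Z$. For suitable constants, however, its modulus lies strictly between $0$ and $1/b$ when $C\le m\le cn\sqrt\gamma$. There is no return in that range, and
$$R\le C+C\sum_{m>cn\sqrt\gamma}\frac{nw}{m^2}\le C+C\frac r\gamma\le C.$$

**Case C.** Now $w\le Cn^{-1/2}$, and $|W_i|\le CL\sqrt m$ for $j\le i\le j+m$. By (4.19), a return requires
$$\|m\delta\|\le\eta_m:=C\big(n^{-1/2}+Lm^{3/2}/n\big).$$
The best approximation property of convergents [10] gives $\|m\delta\|\ge1/(2q)$ for $1\le m<q$. Since $\eta_q=o(1/q)$, there is no return before $q$.

The same property shows that any $q$ consecutive multiples of $\delta$ are $1/(2q)$-separated modulo $1$. So, for $M\ge q$, at most $C(M/q+M\eta_{2M})$ integers $m\in[M,2M[$ satisfy $\|m\delta\|\le\eta_m$.

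As $nw\le C\sqrt n$, the sum of $nw/m^2$ over $m>\sqrt n$ is bounded. Summing over $M=q,2q,4q,\dots$ with $M\le\sqrt n$, we get
$$R\le C+C\sum_M\frac{\sqrt n}{M^2}\Big(\frac Mq+\frac M{\sqrt n}+\frac{LM^{5/2}}n\Big)\le C+C\Big(\frac{\sqrt n}{q^2}+\frac1q+\frac L{n^{1/4}}\Big)\le C.$$

*Proof of (4.17).* Put $m_*=(nw)^{2/3}$, so that $1\le m_*\le Cn^{\alpha/2}\le\ell$. Let $2n\le j<4n$ and $|v|\le r$, and let $m\le m_*$ be a positive multiple of $b$.

Under $\widetilde{\mathbb P}_{j,v}$, Stirling's formula shows that $\sum_{i=1}^mB_{j+i}=m\delta$ with probability at least $c/\sqrt m$. Given this event, the $B_{j+i}$ have mean $\delta$, variance $\sigma^2$ and covariances $-\sigma^2/(m-1)$. Let $\bar\gamma$ be the average of $\gamma_j,\dots,\gamma_{j+m-1}$. The conditional second moment of $Z_{j+m}-Z_j$ is then
$$\frac{\sigma^2m}{m-1}\sum_{i=0}^{m-1}(\gamma_{j+i}-\bar\gamma)^2\le C\frac{\gamma^2m^3}{n^2}\le C\gamma r^2.$$
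By Chebyshev's inequality and Lemma 4.2, there is a constant $C'\ge1$ such that
$$\mathbb P_{j,v}(|U_{j+m}|\le C'r)\ge c/\sqrt m.$$
Sum over these $m$ and include $m=0$. The expected number of visits to $[-C'r,C'r]$ during $[j,j+m_*]$ is at least $c\sqrt{m_*}$. The strong Markov property at the first visit counted by $N$, followed by Theorem 2.4, gives
$$c(nw)^{1/3}\,\mathbb P(N\ge1)\le\sum_{k=2n}^{5n}\mathbb P(|U_k|\le C'r)\le Cnr.\qquad∎$$

### 4.5. Proof of Theorem 2.2

In this subsection $n$ runs over the powers of $2$. By Cauchy's condensation test, (2.1) converges if and only if $\sum_n(n^{1-\alpha/4}r_n)^{2/3}$ does. In the latter series, $r_n$ may be replaced by $r_{2n}$ or $r_{4n}$. Note also that the values of $h$ at the smallest allowed radius $r=\sqrt{\gamma_n}/n$ are of order $\sqrt{\gamma_n}$, and so are summable.

**Convergent series.** Theorem 2.4 gives $\mathbb P(|U_k-x|\le r_k)\le C(r_k+k^{-2})$. The Borel–Cantelli lemma settles (b) and (c). For (a), take $r=\max(r_{2n},\sqrt{\gamma_n}/n)$, which is eventually at most $n^{\alpha/4-1}$. The bounds (4.17) are summable, so $N=0$ for all large $n$ almost surely. Hence $\mathbb P(E(0))=0$.

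**Divergent series.** Take $r=\min(r_{4n},n^{\alpha/4-1})$ in (a), and $r=\min(r_{4n},1/n)$ in (b) and (c). Discard the $n$ for which $r<\sqrt{\gamma_n}/n$. In (c), keep only those $n$ for which $[4n,8n[$ meets $\mathcal D_\delta$.

The remaining $n$ are in situation (A), (B) or (C) respectively, and the corresponding numbers $h_n$ have infinite sum. For (b) and (c), this uses $\sum_{4n\le k<8n}r_k\le4nr_{4n}$. Restricting further to even or to odd powers of $2$, we may assume that successive values of $n$ have ratio at least $4$.

Let $E_n=\{N\ge nr/L\}\in\mathcal F_{4n}$. We prove that
$$\mathbb P(E_n\text{ infinitely often})=1.\tag{4.20}$$
This suffices, since on $E_n$ some $k\in[2n,4n[$ satisfies $|U_k-x|\le r\le r_k$.

By (1.2), $\eta_K=\sup_k\mathbb P(|U_k|>K)$ tends to $0$ as $K\to\infty$. For each integer $M$, Markov's inequality shows that
$$\sum_{n\le M}h_n\mathbb 1_{\{|U_n|\le K\}}\ge\frac12\sum_{n\le M}h_n$$
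with probability at least $1-2\eta_K$. With at least the same probability, this holds for infinitely many $M$. On that event, (4.16) gives $\sum_n\mathbb P(E_n\mid\mathcal F_n)=\infty$. By Lévy's conditional Borel–Cantelli lemma, the probability in (4.20) is at least $1-2\eta_K$. Let $K\to\infty$. ∎

### 4.6. Proof of Theorem 2.1

By Theorem 2.4, for large $k$,
$$\mathbb P(|U_k|\le y)\le Cy\qquad(y\ge k^{-2}).\tag{4.21}$$
Together with Lemma 4.1(a), this shows that almost surely $k^{-2}<|U_k|\le\log k$ for all large $k$. In particular, only finitely many $U_k$ vanish. We shall also use $\gamma_k/s_k\le1/k$.

#### 4.6.1. Case $p>-1$

We first prove that, for every $\theta\in\,]0,1[$,
$$\sup_nM_n(-\theta)<\infty\quad\text{a.s.}\tag{4.22}$$
The terms with $|U_k|>1$ contribute at most $1$. Next, (4.21) and a dyadic decomposition give
$$\mathbb E\big[|U_k|^{-\theta}\mathbb 1_{\{k^{-2}<|U_k|<\sqrt{\gamma_k}\}}\big]\le C\gamma_k^{(1-\theta)/2}.$$
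This bound is summable against $\gamma_k/s_k$. By Kronecker's lemma, the terms with $|U_k|<\sqrt{\gamma_k}$ contribute $o(1)$ almost surely.

For the intermediate terms we use a discrete form of Tanaka's argument. Let $\phi$ be the convex function with $\phi(0)=0$ and
$$\phi'(x)=\int_0^x|y|^{-\theta}\mathbb 1_{\{|y|\le2\}}\,\mathrm dy.$$
Its derivative is bounded. Put $\Delta_k=U_{k+1}-U_k$. By the first equality in (4.2), almost surely for large $k$,
$$|\Delta_k|\asymp\sqrt{\gamma_k},\qquad\Delta_k=g_k\varepsilon_{k+1}+\mathcal O(\gamma_k|U_k|).$$
Taylor's formula with integral remainder then gives
$$c\gamma_k|U_k|^{-\theta}\mathbb 1_{\{\sqrt{\gamma_k}\le|U_k|\le1\}}\le\phi(U_{k+1})-\phi(U_k)-g_k\phi'(U_k)\varepsilon_{k+1}+C\gamma_k|U_k|.$$
Sum up to $n$. We have $\phi(U_{n+1})=\mathcal O(\log n)=\mathcal O(s_n)$. The martingale has increasing process $\mathcal O(s_n)$, so it is $o(s_n)$ almost surely. Finally, $\sum_{k\le n}\gamma_k|U_k|=\mathcal O(s_n)$ by (1.3). This proves (4.22).

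Let $f$ and $\theta$ be as in part (a), and choose $\theta'\in\,]\theta,1[$. For $0<\eta<1$, (1.3) applies to $f(x)\mathbb 1_{\{|x|>\eta\}}$. The terms with $0<|U_k|\le\eta$ contribute at most $C\eta^{\theta'-\theta}M_n(-\theta')$ in modulus. Letting $\eta\to0$ along a sequence and using (4.22) proves (a).

#### 4.6.2. Case $p\le-1$

Applying (1.3) to $\min(|x|^p,K)$ and letting $K\to\infty$ shows that $M_n(p)\to\infty$ almost surely.

Fix $\kappa'\in\,]\kappa,2[$. By Theorem 2.2, almost surely $|U_k|>k^{-\kappa'}$ for large $k$. By (4.21) and a dyadic decomposition,
$$\mathbb E\big[|U_k|^p\mathbb 1_{\{|U_k|>k^{-\kappa'}\}}\big]\le Ck^{\kappa'(|p|-1)}\log k.$$
Consequently
$$\sum_{k\ge2}\frac{\gamma_k|U_k|^p\,\mathbb 1_{\{U_k\neq0\}}}{s_k\,k^{\kappa'(|p|-1)}(\log k)^3}<\infty\quad\text{a.s.}$$
Kronecker's lemma gives $M_n(p)=o\big(n^{\kappa'(|p|-1)}(\log n)^3\big)$. Letting $\kappa'$ decrease to $\kappa$ yields the upper bound in (b).

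For the lower bound, take $r_k=k^{-\kappa}$. This sequence satisfies the divergence condition of Theorem 2.2(a) if $\delta$ is rational, and that of Theorem 2.2(c) otherwise. Put $r=(4n)^{-\kappa}$. By (4.20), almost surely for infinitely many $n$, at least $nr/L$ indices $k\in[2n,4n[$ satisfy $0<|U_k|\le r$. Since $\gamma_{4n}/s_{4n}\ge c/(nL)$, for these $n$ we have
$$M_{4n}(p)\ge\frac c{nL}\cdot\frac{nr}L\cdot r^p=\frac{c\,(4n)^{\kappa(|p|-1)}}{(\log n)^2}.$$
This gives the lower bound in (b). ∎
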